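\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}_\beta}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\FIS}{\widehat F_{\mathrm{IS}}}
\newcommand{\Fclip}{\widehat F_{\textnormal{IS-clip}}}
\newcommand{\FDR}{\widehat F_{\mathrm{DR}}}
\newcommand{\FMDR}{\widehat F_{\textnormal{M-DR}}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of Uniform Concentration\\ for Off-Policy Risk Assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single confidence band for the reward CDF of a policy certifies many of its risks at once. Huang, Leqi, Lipton and Azizzadenesheli obtained such bands from logged contextual bandit data, for an importance sampling estimator and a doubly robust estimator. In this paper, we give a short, self-contained proof of their concentration theorems. Since importance weights are nonnegative, the sample size can be made Poisson at the cost of a factor of two in probability. The importance sampling error is then a random walk in the reward threshold, and Doob's inequality bounds its maximum. The doubly robust case follows by Jensen's inequality. No symmetrization, sorting, reflection or approximation of the reward model is needed. The argument also halves the leading term of the Bernstein-style bound and removes the $\log n$ from the doubly robust bound.
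\end{abstract}

\section{Introduction}

A hospital that is considering a new treatment rule may have only the records produced by its current rule. In the language of contextual bandits, it must evaluate a target policy $\pi$ from $n$ rounds logged under a behavior policy $\beta$. It may care about the variance and the tails of the reward as much as about the mean.

Huang, Leqi, Lipton and Azizzadenesheli~\cite{huang2021} address all of these objectives by estimating the reward CDF $F$ of $\pi$ in the sup norm. Their main result concerns a clipped importance sampling (IS) estimator and a monotonized doubly robust (DR) estimator. Let $\wmax$ and $w_2$ be the supremum and the second moment of the importance weights. Theorems~5.1 and~5.2 of~\cite{huang2021} state that each of the following holds with probability at least $1-\delta$:
\begin{align}
\norm{\Fclip-F}&\le\sqrt{\frac{8\wmax^2\log(4/\delta)}{n}},\label{eq:old1}\\
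\norm{\Fclip-F}&\le2\sqrt{\frac{2w_2\log(4/\delta)}{n}}+\frac{4\wmax\log(4/\delta)}{n},\label{eq:old2}\\
\norm{\FMDR-F}&\le\sqrt{\frac{72\wmax^2\log(8\sqrt n/\delta)}{n}}.\label{eq:old3}
\end{align}
At a single reward threshold $t$, such bounds are routine. The difficulty is to control all thresholds together, and in \eqref{eq:old1} and \eqref{eq:old2} to do so without paying a $\log n$.

In this paper, we derive all three bounds, with better constants, from two observations. First, an extra sample can only raise the weighted count of rewards below $t$. This lets us pass to a Poisson number of samples, for which the count has independent increments in $t$ (Section~\ref{sec:is}). Second, the model terms in the DR estimator are conditional expectations of an IS estimator run on simulated rewards. They therefore need no concentration argument of their own (Section~\ref{sec:dr}). The simultaneous guarantees for risk estimates follow at once (Section~\ref{sec:risk}). Apart from elementary probability, the only result we quote is Doob's maximal inequality for finite sequences.

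\section{Related Work}

The closest work is~\cite{huang2021}. Its proof of \eqref{eq:old1} and \eqref{eq:old2} introduces a ghost sample and Rademacher signs, sorts the data by reward, proves a reflection inequality, and integrates that inequality into an exponential moment bound. Two Chernoff calculations then give the two bounds. For \eqref{eq:old3}, it approximates the model by functions with $m$ steps, symmetrizes again, repeats the reflection argument over $m$ orderings of the data, and tunes $m$. We know of no later simplification of these proofs.

Several other papers bound the error of weighted CDF estimates. Chandak et al.~\cite{chandak} independently proposed the IS estimator, Huang et al.~\cite{huang2022} treat Markov decision processes, and Wan, Li and Wu~\cite{wan} give data-dependent bounds for policy learning. For self-normalized weights, Pournaderi and Xiang~\cite{px} combine a bracketing bound with McDiarmid's inequality, and Pournaderi~\cite{pournaderi} sharpens this with Bousquet's inequality. Those two bounds contain an unspecified constant. For unit weights, the sharp result is the Dvoretzky--Kiefer--Wolfowitz--Massart inequality~\cite{dkw,massart}, which has short proofs by Reeve~\cite{reeve} and Le Boudec~\cite{leboudec}. Reeve also applies Doob's inequality in the threshold, to a martingale built from the binomial law of the unweighted counts. We use none of these results.

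The devices in our proof are classical. Poissonization of the empirical CDF goes back at least to Kac~\cite{kac}. That it costs only a factor of two for monotone events is a standard fact about balls and bins~\cite[Chapter~5]{mu}. To our recollection, this fact is also paired with maximal inequalities for unweighted empirical processes in~\cite{rw,einmahl}. The median of the Poisson law is well known~\cite{choi}, as is the view of a monotone function as a mixture of indicators. The hinge function that carries a tail bound through Jensen's inequality is used by Panchenko~\cite{panchenko}. Our contribution is to show that these devices handle importance weights and reward models directly, and that they suffice for \eqref{eq:old1}--\eqref{eq:old3}.

\section{Problem Setting}

The data are i.i.d.\ triples $(X_i,A_i,R_i)$, $i=1,\dots,n$. The context $X_i$ has a fixed law, the action $A_i$ is drawn from $\beta(\cdot|X_i)$, and the real reward $R_i$ has a law determined by $(X_i,A_i)$. We write $\Prob$ and $\E$ for probability and expectation over the data and any auxiliary randomness.

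As in~\cite{huang2021}, the target policy is absolutely continuous with respect to the behavior policy. The importance weight is $w(a,x)=\pi(a|x)/\beta(a|x)$, and we set $W_i=w(A_i,X_i)$. Let $(W,R)$ be a copy of $(W_1,R_1)$, and let $\wmax=\sup w$ and $w_2=\E[W^2]$. We take $\wmax<\infty$, since otherwise \eqref{eq:old1}--\eqref{eq:old3} are vacuous. A change of measure gives
\[
\E\big[W\Ind_{\{R\le t\}}\big]=F(t)\quad\text{and}\quad \E[W]=1,
\qquad\text{so}\qquad 1\le w_2\le\wmax .
\]
Throughout, $\delta\in(0,1)$. We express tail bounds through the Bernstein exponent
\[
h(\epsilon)=\frac{n\epsilon^2}{2w_2+\frac23\wmax\epsilon},\qquad \epsilon\ge0 .
\]
This is an increasing bijection of $[0,\infty)$. It is convex, because $z^2/(a+bz)$ has second derivative $2a^2/(a+bz)^3$. Solving a quadratic equation shows that
\begin{equation}\label{eq:hinv}
h^{-1}(u)\le\sqrt{\frac{2w_2u}{n}}+\frac{2\wmax u}{3n}.
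\end{equation}

\section{Off-Policy CDF Estimation}\label{sec:cdf}

This section gives one tail bound for each estimator and explains why it holds. Complete proofs are in Appendix~\ref{app:cdf}.

\subsection{The Importance Sampling (IS) Estimator}\label{sec:is}

The IS estimator and its clipped version are
\[
\FIS(t)=\frac1n\sum_{i=1}^nW_i\Ind_{\{R_i\le t\}},
\qquad
\Fclip(t)=\min\{\FIS(t),1\}.
\]

\begin{theorem}\label{thm:is}
For every $\epsilon>0$,
\begin{equation}\label{eq:is-tail}
\Prob\big(\norm{\FIS-F}>\epsilon\big)\le4e^{-h(\epsilon)}.
\end{equation}
Consequently, for $\ell=\log(4/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:is-band}
\norm{\Fclip-F}\le\min\left\{\sqrt{\frac{8\wmax\ell}{3n}},\ \sqrt{\frac{2w_2\ell}{n}}+\frac{2\wmax\ell}{3n}\right\}.
\end{equation}
\end{theorem}

The first entry of the minimum implies \eqref{eq:old1}, since $\wmax\ge1$. The second implies \eqref{eq:old2}.

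To see where \eqref{eq:is-tail} comes from, replace the number of samples by an independent Poisson variable $N$ with mean $n$, while still dividing by $n$. An overestimate of $F$ persists if $N\ge n$, and an underestimate persists if $N\le n$. Each of these events has probability at least $1/2$. After the replacement the error is a centered random walk in $t$, so its maximum obeys the same Chernoff bound as its endpoint. The two signs and the two factors of $1/2$ account for the constant $4$.

\subsection{The Doubly Robust (DR) Estimator}\label{sec:dr}

Let $\Gbar(t;x,a)$ be a model of the conditional reward CDF. As in the proof in~\cite{huang2021}, the model does not depend on the data and is a valid CDF for each $(x,a)$. It need not be accurate. With $\Gbar(t;x,\pi)=\int\Gbar(t;x,a)\,\pi(da|x)$, the DR estimator is
\[
\FDR(t)=\frac1n\sum_{i=1}^n\Big[W_i\big(\Ind_{\{R_i\le t\}}-\Gbar(t;X_i,A_i)\big)+\Gbar(t;X_i,\pi)\Big].
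\]
Its monotone version $\FMDR(t)$ is $\sup_{s\le t}\FDR(s)$, clipped to $[0,1]$.

\begin{theorem}\label{thm:dr}
For every $\epsilon>0$,
\begin{equation}\label{eq:dr-tail}
\Prob\big(\norm{\FDR-F}>\epsilon\big)\le4e^{1-h(\epsilon/3)}.
\end{equation}
Consequently, for $\ell'=1+\log(4/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:dr-band}
\norm{\FMDR-F}\le\min\left\{\sqrt{\frac{20\wmax\ell'}{n}},\ 3\sqrt{\frac{2w_2\ell'}{n}}+\frac{2\wmax\ell'}{n}\right\}.
\end{equation}
\end{theorem}

Since $\ell'\le2\log(4/\delta)$, the first entry is at most $\sqrt{40\wmax\log(4/\delta)/n}$. This implies \eqref{eq:old3} and has no $\log n$. The second entry is a Bernstein-style bound for the DR estimator. The factor $3$ appears because the DR error is a sum of three terms: one IS error and two conditional expectations of another.

\section{Off-Policy Risk Assessment}\label{sec:risk}

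Suppose now that rewards lie in $[0,D]$. Following~\cite{huang2021}, a risk functional $\rho$ is \emph{$L$-Lipschitz} if $|\rho(F_1)-\rho(F_2)|\le L\norm{F_1-F_2}$ for all CDFs $F_1,F_2$ of laws on $[0,D]$. Let $\widehat F$ be $\Fclip$ or $\FMDR$, reset to $0$ for $t<0$ and to $1$ for $t\ge D$ so that it is such a CDF. We recover the guarantee of~\cite[Theorem~6.1]{huang2021} with the narrower bands.

\begin{corollary}\label{cor:risk}
Let $\epsilon$ be the right side of \eqref{eq:is-band} or \eqref{eq:dr-band}, according to the estimator. With probability at least $1-\delta$, the bound $|\rho(\widehat F)-\rho(F)|\le L\epsilon$ holds simultaneously for all $L$ and all $L$-Lipschitz $\rho$.
\end{corollary}

\section{Discussion}

All of the bands above come from one maximal inequality for a random walk. We close with two comments on their limits.

\paragraph{The Leading Constant.}
The clipped IS error is at least $1-\frac1n\sum_iW_i$, which is asymptotically normal with variance $(w_2-1)/n$. Letting $n\to\infty$, then $\delta\to0$ and $w_2\to\infty$, shows that the $2$ in $\sqrt{2w_2\ell/n}$ cannot be replaced by a smaller universal constant. For unit weights, however, Massart's bound $2e^{-2n\epsilon^2}$ is better than \eqref{eq:is-tail}.

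\paragraph{Accuracy of the Model.}
Like \eqref{eq:old3}, Theorem~\ref{thm:dr} does not improve when the model is accurate, because the triangle inequality discards the cancellation among the three terms. We do not address the question, raised in~\cite{huang2021}, of a bound that reflects this cancellation.

\appendix

\section{Proofs for CDF Estimation (Section~\ref{sec:cdf})}\label{app:cdf}

We use Doob's submartingale inequality~\cite[Section~14.6]{williams} in the following form. If $T_1,\dots,T_m$ are the partial sums of independent mean-zero random variables, then for $\lambda,x>0$,
\begin{equation}\label{eq:doob}
\Prob\Big(\max_{j\le m}T_j>x\Big)\le e^{-\lambda x}\,\E\big[e^{\lambda T_m}\big].
\end{equation}

\subsection{Proof: Error Bound for the IS Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:is}]
Extend the data to an infinite i.i.d.\ sequence, and let $N$ be an independent Poisson variable with mean $n$. For $k\ge0$, define
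\[
S_k(t)=\sum_{i=1}^kW_i\Ind_{\{R_i\le t\}}-nF(t),
\qquad
B_k^\pm=\Big\{\sup_t\,\pm S_k(t)>n\epsilon\Big\}.
\]
The centering is $nF(t)$ for every $k$. The event in \eqref{eq:is-tail} is $B_n^+\cup B_n^-$.

\emph{Passing from $n$ to $N$.} Since $W_i\ge0$, the quantity $S_k(t)$ is nondecreasing in $k$. Hence
\[
B_n^+\cap\{N\ge n\}\subseteq B_N^+,
\qquad
B_n^-\cap\{N\le n\}\subseteq B_N^- .
\]
The variable $N$ is independent of the data and has median $n$ (Lemma~\ref{lem:median}), so $\Prob(B_n^\pm)\le2\,\Prob(B_N^\pm)$. For \eqref{eq:is-tail}, it remains to show that $\Prob(B_N^\pm)\le e^{-h(\epsilon)}$.

\emph{The random walk.} Fix $-\infty=t_0<t_1<\dots<t_m<\infty$. Put $I_j=(t_{j-1},t_j]$ and $Y_j=\sum_{i\le N}W_i\Ind_{\{R_i\in I_j\}}$. Since the $I_j$ are disjoint, conditioning on $N$ gives, for all real $\lambda_1,\dots,\lambda_m$,
\begin{equation}\label{eq:mgf}
\E\Big[e^{\sum_j\lambda_jY_j}\Big]=\E\Big[\Big(1+\sum_jc_j\Big)^{N}\Big]=\prod_je^{nc_j},
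\qquad
c_j=\E\big[(e^{\lambda_jW}-1)\Ind_{\{R\in I_j\}}\big].
\end{equation}
The moment generating function factorizes, so the $Y_j$ are independent. Their means are $n(F(t_j)-F(t_{j-1}))$. Thus $S_N(t_1),\dots,S_N(t_m)$ are the partial sums of the independent mean-zero variables $Y_j-\E[Y_j]$.

Take $\lambda=\epsilon/(w_2+\wmax\epsilon/3)$, so that $\lambda\wmax<3$ and $\lambda n\epsilon=2h(\epsilon)$. For $|x|<3$ we have $e^x-1-x\le\frac{x^2}{2(1-|x|/3)}$, because $k!\ge2\cdot3^{k-2}$ for $k\ge2$. Setting every $\lambda_j$ in \eqref{eq:mgf} equal to $\lambda$, or every one equal to $-\lambda$, gives
\[
\log\E\big[e^{\pm\lambda S_N(t_m)}\big]
=n\,\E\big[(e^{\pm\lambda W}-1\mp\lambda W)\Ind_{\{R\le t_m\}}\big]
\le\frac{n\lambda^2w_2}{2(1-\lambda\wmax/3)}=h(\epsilon).
\]
By \eqref{eq:doob},
\[
\Prob\Big(\max_{1\le j\le m}\pm S_N(t_j)>n\epsilon\Big)\le e^{-2h(\epsilon)+h(\epsilon)}=e^{-h(\epsilon)}.
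\]
Now let the finite set $\{t_1,\dots,t_m\}$ increase to $\mathbb Q$. Since $S_N$ is right-continuous, these events increase to $B_N^\pm$. This proves \eqref{eq:is-tail}.

\emph{The confidence band.} Clipping does not increase the error, so \eqref{eq:is-tail} and \eqref{eq:hinv} give the second entry in \eqref{eq:is-band}. For the first, the clipped error never exceeds $1$, and for $\epsilon\le1$ we have $h(\epsilon)\ge3n\epsilon^2/(8\wmax)$. Both entries are deterministic, so we may use the smaller.
\end{proof}

\subsection*{Auxiliary Lemma}

\begin{lemma}\label{lem:median}
If $N$ is Poisson with integer mean $n\ge1$, then $\Prob(N\ge n)\ge\frac12$ and $\Prob(N\le n)\ge\frac12$.
\end{lemma}

\begin{proof}
For $0\le j<n$,
\[
\frac{\Prob(N=n+j)}{\Prob(N=n-1-j)}=\prod_{i=1}^j\frac{n^2}{n^2-i^2}\ge1 .
\]
Summing over $j$ gives $\Prob(N\ge n)\ge\Prob(N<n)$, which is the first claim.

For the second, integration by parts gives $\Prob(N\le n)=\int_n^\infty g$, where $g(x)=x^ne^{-x}/n!$ is a probability density on $(0,\infty)$. For $0\le s<n$ we have $g(n+s)\ge g(n-s)$, because $\log\frac{1+s/n}{1-s/n}\ge2s/n$. Hence $\int_n^\infty g\ge\int_0^ng$.
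\end{proof}

\subsection{Proof: Error Bound for the DR Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
Given the data, draw independent rewards $R_i'$ with CDFs $\Gbar(\cdot\,;X_i,A_i)$. The triples $(X_i,A_i,R_i')$ are i.i.d.\ data from a second bandit, which has the same contexts, policies and weights. Let $F'$ be its reward CDF under $\pi$. The bound \eqref{eq:is-tail} applies to both of the IS errors
\[
\Delta(t)=\FIS(t)-F(t),
\qquad
\Delta'(t)=\frac1n\sum_{i=1}^nW_i\Ind_{\{R_i'\le t\}}-F'(t).
\]

\emph{Reduction to IS errors.} Write $\mathbf X=(X_i)_{i\le n}$ and $\mathbf A=(A_i)_{i\le n}$. Averaging over the simulated rewards, and then over the actions, gives
\begin{align*}
\E[\Delta'(t)\mid\mathbf X,\mathbf A]&=\frac1n\sum_{i=1}^nW_i\Gbar(t;X_i,A_i)-F'(t),\\
\E[\Delta'(t)\mid\mathbf X]&=\frac1n\sum_{i=1}^n\Gbar(t;X_i,\pi)-F'(t).
\end{align*}
Therefore, almost surely for all rational $t$,
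\[
\FDR(t)-F(t)=\Delta(t)-\E[\Delta'(t)\mid\mathbf X,\mathbf A]+\E[\Delta'(t)\mid\mathbf X].
\]
The left side is right-continuous, so almost surely
\begin{equation}\label{eq:three}
\norm{\FDR-F}\le\norm{\Delta}+\E\big[\norm{\Delta'}\mid\mathbf X,\mathbf A\big]+\E\big[\norm{\Delta'}\mid\mathbf X\big].
\end{equation}

\emph{Jensen's inequality.} Let $u_0=h(\epsilon/3)-1$ and $\phi(z)=\max\{h(z)-u_0,0\}$. The function $\phi$ is nonnegative, nondecreasing and convex, and $\phi(\epsilon/3)=1$. Let $Z$ be either $\norm{\Delta}$ or $\norm{\Delta'}$. Then $\Prob(h(Z)>u)\le4e^{-u}$, by \eqref{eq:is-tail} for $u>0$ and trivially for $u\le0$. Hence
\[
\E[\phi(Z)]=\int_{u_0}^\infty\Prob(h(Z)>u)\,du\le4e^{-u_0}.
\]
Markov's inequality, followed by \eqref{eq:three} and Jensen's inequality, now gives
\begin{align*}
\Prob\big(\norm{\FDR-F}>\epsilon\big)
&\le\E\Big[\phi\big(\tfrac13\norm{\FDR-F}\big)\Big]\\
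&\le\tfrac13\E\big[\phi(\norm{\Delta})\big]+\tfrac23\E\big[\phi(\norm{\Delta'})\big]\le4e^{-u_0}.
\end{align*}
This is \eqref{eq:dr-tail}.

\emph{The confidence band.} As observed in~\cite{huang2021}, if $\norm{\FDR-F}\le\epsilon$, then the monotonicity of $F$ gives
\[
F(t)-\epsilon\le\FDR(t)\le\sup_{s\le t}\FDR(s)\le F(t)+\epsilon .
\]
Clipping does not increase the error either, so \eqref{eq:dr-tail} also holds for $\FMDR$. The second entry in \eqref{eq:dr-band} follows from \eqref{eq:hinv}. For the first, the error of $\FMDR$ never exceeds $1$, and for $\epsilon\le1$ we have
\[
h(\epsilon/3)=\frac{n\epsilon^2}{18w_2+2\wmax\epsilon}\ge\frac{n\epsilon^2}{20\wmax}.\qedhere
\]
\end{proof}

\section{Proof for Risk Assessment (Section~\ref{sec:risk})}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
The reset values agree with $F$, so by Theorem~\ref{thm:is} or~\ref{thm:dr} the event $\norm{\widehat F-F}\le\epsilon$ has probability at least $1-\delta$. This event does not depend on $\rho$. On it, every $L$-Lipschitz $\rho$ satisfies $|\rho(\widehat F)-\rho(F)|\le L\norm{\widehat F-F}\le L\epsilon$.
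\end{proof}

\end{document}
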